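\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\Rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf
Sampling Can Create Flatness, with a Sharp Bound on the\\
Backward-Shifts for a Family of Two-Input Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact discretization is known to destroy the flatness of many continuous-time systems. We show that it can also create flatness, if flat outputs may contain backward-shifts as proposed by Diwold, Kolar and Sch\"oberl. We consider a linear plant with $m\geq2$ independent inputs, extended by one state for the energy balance. No such system is differentially flat. However, if the linear part is controllable and asymptotically stable, and its eigenvalues have geometric multiplicity less than $m$, then the exact discretization is flat around every equilibrium for every non-pathological sampling time. For a related family with three states and two inputs, we determine exactly how many backward-shifts are needed. The lower bound covers all smooth time-invariant flat outputs around an equilibrium. For one quadratic plant with sampling time $T_s$, the minimum is $N=\lceil\pi/(2\arctan\sinh(T_s/2))\rceil$, and the smallest linearizing dynamic feedback with a one-to-one correspondence of trajectories has dimension $2N$. Thus, all these flat outputs reach back more than $\pi$ time units, however fast the plant is sampled.
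\end{abstract}

\section{Introduction}

Differential flatness goes back to the work of Fliess, L\'evine, Martin and Rouchon \cite{FLMR95}, \cite{FLMR99}. It reduces motion planning and tracking control to problems for a freely assignable output. The property is restrictive. In particular, by the criterion of Sluis \cite{Sluis} and Rouchon \cite{Rouchon}, the sets of admissible velocities of a flat system must be ruled by straight lines.

In discrete time, the flat output may be allowed to depend on past values of the system variables. This was proposed by Diwold, Kolar and Sch\"oberl \cite{DKS}, see also \cite{GM}. They show that such systems are still linearizable by a dynamic feedback, and that backward-shifts enlarge the class of flat systems for two inputs but not for one. Meanwhile, there are geometric tests for the subclasses of forward-flat \cite{KDS} and backward-flat systems \cite{SKSback}, \cite{KSSback}, and a linearization by shift chains for two-input systems with a flat output that depends only on the state and the input \cite{SKStwo}. For the general case, the conditions of \cite{Kaldmae} involve free choices and do not bound the number of shifts. The literature on sampling is mainly concerned with the loss of linearizability \cite{Grizzle}, \cite{AJLMS}, \cite[Rem.~3]{DKS}, and with preserving it by multirate schemes \cite{GK} or adapted discretizations \cite{DKScrane}, \cite{DKSeuler}.

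In this contribution, we show that the notion of \cite{DKS} applies even to plants which are not flat in continuous time, and we determine the price for a family of such plants. Both aspects are visible in the system
\begin{equation}\label{eq:main}
\begin{aligned}
\dot x^1&=u^1\\
\dot x^2&=-x^2+u^2\\
\dot x^3&=(u^1)^2+(u^2)^2-1\,.
\end{aligned}
\end{equation}
It violates the ruled manifold criterion. Nevertheless, its exact discretization with an ordinary single-rate zero-order hold is flat around every equilibrium, for every $T_s>0$. The least number of backward-shifts in a smooth time-invariant flat output around an equilibrium is
\begin{equation}\label{eq:NT}
N=\left\lceil\frac{\pi}{2\arctan\sinh(T_s/2)}\right\rceil>\frac{\pi}{T_s}\,,
\end{equation}
and the least dimension of a feedback as in \cite[Thm.~3]{DKS} is $2N$. Hence, that theorem cannot be supplemented by a bound in terms of the numbers of states and inputs, not even for the sampled-data models of one fixed plant. We are not aware of an earlier example of a non-flat plant whose exact discretization is flat for all sampling times, nor of an earlier exact determination of an unbounded number of required shifts.

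The paper is organized as follows: Section~\ref{sec:create} constructs flat outputs for a large class of sampled non-flat plants. Section~\ref{sec:bound} proves that, for three states and two inputs, every flat output gives rise to a sequence of the transformations used in this construction. This leads to the sharp bounds.

\section{Flatness Created by Exact Discretization}\label{sec:create}

We study plants with state $x=(\xi,w)\in\R^{n-1}\times\R$ and input $u\in\R^m$ of the form
\begin{equation}\label{eq:plant}
\dot\xi=A_c\xi+B_cu\,,\qquad\dot w=|u|^2-1\,,
\end{equation}
where $\Rank(B_c)=m$ and $|\cdot|$ is the Euclidean norm. The state $w$ balances the dissipated power against a constant supply. After replacing $w$ by $w/T_s$, the exact discretization is the system $\Sigma(A,B)$ given by
\begin{equation}\label{eq:sys}
\xi^+=A\xi+Bu\,,\qquad w^+=w+|u|^2-1\,,
\end{equation}
with $A=e^{A_cT_s}$ and $B=\int_0^{T_s}e^{A_ct}\,dt\,B_c$. We also consider \eqref{eq:sys} for other real matrices $A$ and $B$, but $A$ is always invertible. Every equilibrium $(x_0,u_0)$ satisfies $|u_0|=1$.

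\subsection{Flat Outputs and Their Size}

Since \eqref{eq:sys} can be solved for $x$, its trajectories have the coordinates $(\dots,u_{[-1]},x,u,u_{[1]},\dots)$. We write $\delta$ for the forward-shift and $h_{[k]}=\delta^k(h)$.

\begin{defn}[\cite{DKS}]\label{def:flat}
The system is flat around an equilibrium if there is a smooth $m$-tuple
\begin{equation}\label{eq:phi}
y=\varphi(u_{[-q_1]},\dots,u_{[-1]},x,u,\dots,u_{[q_2]})
\end{equation}
such that locally, with smooth maps $F_x,F_u$ and a multi-index $R=(r_1,\dots,r_m)$,
\begin{equation}\label{eq:F}
x=F_x(y,\dots,y_{[R-1]})\,,\quad u=F_u(y,\dots,y_{[R]})\,.
\end{equation}
It is forward-flat if this is possible with $q_1=0$.\footnote{In \cite{DKS}, the past is described by shifts of variables $\zeta=g(x,u)$. Since $(\zeta_{[-q]},\dots,\zeta_{[-1]},x)$ and $(u_{[-q]},\dots,u_{[-1]},x)$ determine each other, our choice $\zeta=u$ has no influence on $q_1$.}
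\end{defn}

The shifts of a flat output have independent differentials at the equilibrium. Indeed, there the $m$ forms $dy^j$ generate the $\R[\delta,\delta^{-1}]$-module spanned by $dx$ and all $du_{[k]}$, which has rank $m$.

We measure a flat output by $q_1$, by $\#R=r_1+\dots+r_m$, and by its \emph{length} $L$. The length is the least integer $L\geq0$ such that each component $y^j$, after a suitable shift, is a function of $x,u,\dots,u_{[L-1]}$. Unlike $q_1$, it does not depend on the convention that \eqref{eq:F} contains only forward-shifts. The flat outputs considered in \cite{SKStwo} have $L\leq1$.

The following observation will be used repeatedly.

\begin{lem}\label{lem:orth}
Let $\Rank(B)=m$, and let $D,D^+$ be commuting derivations with $Dx_{[1]}=0$ and $D^+x=0$. Then $DD^+u=0$ and $(Du)^\top D^+u=0$.
\end{lem}
\begin{proof}
The operator $DD^+$ annihilates $x$ and $x_{[1]}$. By \eqref{eq:sys}, it annihilates $Bu$ and $|u|^2$.
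\end{proof}

\begin{prop}\label{prop:neg}
The plant \eqref{eq:plant} is nowhere differentially flat. If $\Rank(B)=m$, then $\Sigma(A,B)$ is not forward-flat around any equilibrium.
\end{prop}
\begin{proof}
The first claim is an instance of the criterion of \cite{Sluis}, \cite{Rouchon}. If $y^{j,(s)}$ is a derivative of highest order occurring in a parameterization of $x$, then $\dot x$ is affine and not constant in $y^{j,(s+1)}$. By \eqref{eq:plant}, both $u$ and $|u|^2$ are affine in this variable. So $u$ does not depend on it, and neither does $\dot x$, which is a contradiction.

For the second claim, suppose $q_1=0$, and let $s$ be minimal such that the germ of $F_x$ depends only on $y,\dots,y_{[s]}$. Write $\varphi$ in the variables $x_{[1]},u,u_{[1]},\dots$. Among these, only the parameterization of $u$ contains the unshifted $y$, so $\partial_yF_u$ is invertible. Lemma~\ref{lem:orth} gives $(\partial_yF_u)^\top\partial_{y_{[s+1]}}F_u=0$. Hence $u$, and with it $x_{[1]}$, is independent of $y_{[s+1]}$. This contradicts the choice of $s$.
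\end{proof}

By \cite[Thm.~1]{DKS}, flatness and forward-flatness coincide for $m=1$. So at least two inputs are needed in what follows.

\subsection{Half-Step Transformations}

The idea is to apply only a part of the input, and to take the intermediate result as a new state. For an orthogonal projector $\Pi$ on $\R^m$ and $\Pi'=I-\Pi$, we define the \emph{half-step}
\begin{equation}\label{eq:half}
\begin{gathered}
\tilde\xi=A\xi+B\Pi u\,,\qquad\tilde w=w+|\Pi u|^2\,,\\
\tilde u=\Pi u_{[1]}+\Pi'u\,.
\end{gathered}
\end{equation}
The input transformation is the usual building block of lossless filter banks \cite{Vaid}. Splitting a transition into two parts and composing them in the opposite order is Williams' elementary equivalence from symbolic dynamics \cite{Williams}.

\begin{lem}\label{lem:half}
The half-step maps the trajectories of $\Sigma(A,B)$ one-to-one onto those of $\Sigma(A,\tilde B)$, where
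\begin{equation}\label{eq:Bt}
\tilde B=B\Pi+AB\Pi'\,.
\end{equation}
It preserves the equilibrium input $u_0$ and the controllability of $(A,B)$. If $\tilde y$ is a flat output of $\Sigma(A,\tilde B)$, then $\tilde y_{[-1]}$ is a flat output of $\Sigma(A,B)$, for which each of $q_1,L,r_1,\dots,r_m$ is larger by at most one.
\end{lem}
\begin{proof}
We have
\begin{equation}\label{eq:second}
\xi_{[1]}=\tilde\xi+B\Pi'u\,,\quad w_{[1]}=\tilde w+|\Pi'u|^2-1\,.
\end{equation}
Shifting \eqref{eq:half} and inserting \eqref{eq:second} yields $\Sigma(A,\tilde B)$. The inverse is given by $u=\Pi\tilde u_{[-1]}+\Pi'\tilde u$ and by the backward-shift of \eqref{eq:second}, which expresses $x$ by $\tilde x_{[-1]}$ and $\tilde u_{[-1]}$. The claims on $u_0$ and $\tilde y$ can be read off from these formulas. Finally, if $\eta A=\lambda\eta$, then $\eta\tilde B=\eta B(\Pi+\lambda\Pi')$ with $\lambda\neq0$, and the Hautus test applies.
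\end{proof}

A half-step may lower the rank of $B$. This is useful for the following reason.

\begin{lem}\label{lem:end}
Let $(A,B)$ be controllable, and let $Bc=0$ for a vector $c$ with $c^\top u_0\neq0$. Then $\Sigma(A,B)$ is static feedback linearizable around $(x_0,u_0)$. In particular, it has a flat output with $q_1=L=0$ and $\#R=n$.
\end{lem}
\begin{proof}
Take $w+|u|^2-1$ and the components of $u$ orthogonal to $c$ as new inputs. This is a regular input transformation, and the result is linear and controllable.
\end{proof}

\subsection{Construction of Flat Outputs}

\begin{thm}\label{thm:create}
Let $(A,B)$ be controllable, and let every eigenvalue $\lambda$ of $A$ satisfy $0<|\lambda|<1$ and have geometric multiplicity less than $m$. Then $\Sigma(A,B)$ is flat around every equilibrium.
\end{thm}
\begin{proof}
For a polynomial $p(s)=\sum_kp_ks^k$ with $p_k\in\R^m$, let $I_B(p)=\sum_kA^kBp_k$. We first show that it suffices to find $p$ with
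\begin{equation}\label{eq:pulse}
\begin{gathered}
|p(s)|=1\ \text{ for all complex }|s|=1\,,\\
I_B(p)=0\,,\qquad p(1)^\top u_0\neq0\,.
\end{gathered}
\end{equation}
This is the degree reduction for lossless filters \cite{Vaid}. If $p$ has degree $d\geq1$, then $p(1/s)^\top p(s)=1$ implies $p_0^\top p_d=0$. Choose $\Pi$ with $\Pi p_0=p_0$ and $\Pi p_d=0$. Then $\tilde p=(\Pi+s^{-1}\Pi')p$ is a polynomial of smaller degree and has norm one on the unit circle. Moreover, $\tilde p(1)=p(1)$ and $I_{\tilde B}(\tilde p)=I_B(p)$. After at most $d$ half-steps the polynomial is constant, and Lemma~\ref{lem:end} applies with $c=p(1)$. Lemma~\ref{lem:half} then gives a flat output of $\Sigma(A,B)$.

It remains to solve \eqref{eq:pulse}. For each eigenvalue of $A$, the rows $\eta B$ with $\eta$ in its left eigenspace form a proper subspace of $\mathbb C^m$. Choose a real unit vector $c$ outside these subspaces with $c^\top u_0\neq0$, and make it the first vector of an orthonormal basis of the input space. Then $B=(b,B_2)$, and $(A,B_2)$ is controllable by the Hautus test. Since $A-I$ is invertible, $I_{B_2}$ is surjective even on the multiples of $s-1$. Thus there are polynomials $a_t\in\R[s]^{m-1}$, depending affinely on $t\in\R^{n-1}$, with
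\[
a_t(1)=0\,,\qquad I_{B_2}(a_t)=t-b\,.
\]
We restrict $t$ to the closed unit ball.

By the Fej\'er--Riesz theorem, a positive even trigonometric polynomial $\omega(\phi)$ equals $|h(e^{i\phi})|^2$ for a real polynomial $h$ without zeros in $|s|\leq1$. For $|s|<1$, this spectral factor is
\begin{equation}\label{eq:outer}
h(s)=\exp\Big(\frac1{4\pi}\int_0^{2\pi}\frac{e^{i\phi}+s}{e^{i\phi}-s}\log\omega(\phi)\,d\phi\Big)\,.
\end{equation}
Let $h_t$ be the spectral factor of $1+|a_t|^2$, and let $g_{t,d}$ be the Taylor polynomial of order $d$ of $1/h_t$. The polynomials $h_t$ have bounded degree and depend continuously on $t$. By compactness, they have no zeros in a common disc of radius greater than one. Hence $g_{t,d}\to1/h_t$ as $d\to\infty$, uniformly in $t$ and $|s|\leq1$. On the unit circle, it follows that
\[
1-|g_{t,d}\,a_t|^2\to|h_t|^{-2}
\]
uniformly. For large $d$, the left-hand side is therefore positive and has a spectral factor $k_{t,d}$. By \eqref{eq:outer}, this factor is continuous in $t$ and converges to $1/h_t$, uniformly in $t$ and on compact subsets of $|s|<1$.

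The polynomial $p_{t,d}=(k_{t,d},\,g_{t,d}\,a_t)$ has norm one on the unit circle, and $p_{t,d}(1)=\pm c$. Since the spectrum of $A$ lies in $|s|<1$,
\[
I_B(p_{t,d})=k_{t,d}(A)b+g_{t,d}(A)(t-b)\to h_t(A)^{-1}t
\]
uniformly in $t$. For large $d$, the continuous map $t\mapsto t-h_t(A)I_B(p_{t,d})$ thus sends the unit ball into itself. By Brouwer's theorem it has a fixed point, and there $I_B(p_{t,d})=0$.
\end{proof}

A sampling time is called non-pathological if no two distinct eigenvalues of $A_c$ differ by an integer multiple of $2\pi i/T_s$. This holds for all small $T_s$, and for all $T_s$ if the eigenvalues are real.

\begin{cor}\label{cor:create}
Let $(A_c,B_c)$ be controllable with $\Rank(B_c)=m$, and let all eigenvalues of $A_c$ have negative real part and geometric multiplicity less than $m$. Then \eqref{eq:plant} is nowhere flat, but for every non-pathological $T_s$ its exact discretization is flat around every equilibrium. It is not forward-flat.
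\end{cor}
\begin{proof}
The matrices $A$ and $A_c$ have the same left eigenspaces, and $B=A_c^{-1}(A-I)B_c$. So Theorem~\ref{thm:create} and Proposition~\ref{prop:neg} apply.
\end{proof}

For $2\leq m\leq n-1$, the assumptions hold for an open and dense set of asymptotically stable linear parts.

\section{Minimal Number of Shifts and Dynamic Feedback Linearization}\label{sec:bound}

In this section, $n=3$ and $m=2$. We show that every flat output, however nonlinear, singles out a half-step with a \emph{constant} projector, and that this half-step makes the flat output smaller.

\subsection{Algebraic Approach}

To avoid constant rank assumptions, we pass to Taylor series. Fix an equilibrium, and let $\mathcal R$ be the ring of real formal power series, centered there, in finitely many of the coordinates $x$ and $u_{[k]}$, $k\in\mathbb Z$. The shift $\delta$ is an automorphism of $\mathcal R$. A half-step identifies the rings of $\Sigma(A,B)$ and $\Sigma(A,\tilde B)$, together with their shifts.

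\begin{defn}\label{def:formal}
Let $q,L,r_1,r_2\geq0$. A pair $y\in\mathcal R^2$ is a formal flat output of type $(q,L,R)$ if
\begin{enumerate}
\item[(a)] every element of $\mathcal R$ is, in a unique way, a series in finitely many $y^j_{[k]}$, $k\in\mathbb Z$,
\item[(b)] $x$ depends only on the $y^j_{[k]}$ with $0\leq k<r_j$,
\item[(c)] $y_{[q]}$ is a series in $x,u,u_{[1]},\dots$,
\item[(d)] some shift of each $y^j$ is a series in $x,u,\dots,u_{[L-1]}$.
\end{enumerate}
\end{defn}

The Taylor series of a smooth flat output is a formal flat output of type $(q_1,L,R)$.

As is common for discrete-time systems \cite{AKM}, we work with differentials over a field. In addition, we need an ordering. Given a formal flat output, order the centered variables $y^j_{[k]}$ lexicographically by $(k,j)$, and order the monomials first by degree and then lexicographically. Call a series positive if its first nonzero coefficient is positive. This orders the quotient field of $\mathcal R$, and \emph{$\delta$ preserves the ordering}. Let $\K$ be the real closure of this field. The shift extends to an automorphism of the ordered field $\K$, and the partial derivatives with respect to the $y^j_{[k]}$ extend uniquely to commuting derivations. Every $h\in\K$ has only finitely many nonzero partial derivatives, and $dh=0$ holds exactly for $h\in\R$.

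We write $\K\langle g_1,g_2,\dots\rangle$ for the set of all $h\in\K$ with $dh\in\operatorname{span}_\K\{dg_1,dg_2,\dots\}$. This is a subfield, and it is algebraically closed in $\K$. If the $dg_i$ are independent, then $dh=\sum_i(\partial_{g_i}h)\,dg_i$ defines partial derivatives. Because of $d^2=0$, they map this subfield into itself and commute.

\subsection{Reduction by a Half-Step}

In this subsection, $B$ is invertible and $y$ is a formal flat output of type $(q,L,R)$. Since $u=B^{-1}(\xi_{[1]}-A\xi)$, some shift of each $y^j$ occurs in $x$. We replace $y^j$ by the lowest such shift and decrease $r_j$ as far as possible. This preserves (a)--(d), and now both $y^j$ and $y^j_{[r_j-1]}$ occur in $x$. Set
\[
D_j=\partial/\partial y^j\,,\qquad D_j^+=\partial/\partial y^j_{[r_j]}\,.
\]
Then $D_j$ annihilates $x_{[1]},u_{[1]},u_{[2]},\dots$ but not $x$, and $D_j^+$ annihilates $x,u_{[-1]},u_{[-2]},\dots$ but not $x_{[1]}$. Thus the four vectors $D_ju$ and $D_j^+u$ are nonzero. By Lemma~\ref{lem:orth}, there is an orthonormal basis $e,e^\perp$ of $\K^2$ with
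\begin{equation}\label{eq:e}
D_ju\parallel e\,,\qquad D_j^+u\parallel e^\perp\,,\qquad j=1,2\,.
\end{equation}
We define $\tilde x=(\tilde\xi,\tilde w)$ by \eqref{eq:half} with $\Pi=ee^\top$, although $e$ is not yet known to be constant.

\begin{lem}\label{lem:ends}
The derivations $D_j$ and $D_j^+$ annihilate $e$ and $\tilde x$, and $e$ has entries in $\K\langle x,u\rangle$. Furthermore, the following holds for every $h=y^i_{[k]}$.
\begin{enumerate}
\item[(i)] If $h$ is a series in $x_{[1]},u,u_{[1]},\dots$, then $(\partial_uh)\,e=0$ in these coordinates.
\item[(ii)] If $h$ is a series in $x,u,u_{[-1]},\dots$, then $(\partial_uh)\,e^\perp=0$ in these coordinates.
\end{enumerate}
\end{lem}
\begin{proof}
From $D_iD_j^+u=0$ and \eqref{eq:e} we get $D_je=D_j^+e=0$. Then \eqref{eq:half} gives $D_j^+\tilde x=0$, and \eqref{eq:second} gives $D_j\tilde x=0$. With $j\neq i$, claim (i) follows from $0=D_jh=(\partial_uh)D_ju$, and claim (ii) from $0=D_j^+h=(\partial_uh)D_j^+u$.

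The hypothesis of (i) holds for large $k$ and fails for $k<0$. For the least admissible $k$ we have $\partial_uh\neq0$, since otherwise $k-1$ would be admissible too. Hence $e$ has entries in $\K\langle x,u,u_{[1]},\dots\rangle$. Likewise, the hypothesis of (ii) holds for very negative $k$ and fails for $k>r_i$. The greatest admissible $k$ shows that $e$ has entries in $\K\langle x,u,u_{[-1]},\dots\rangle$. These two fields intersect in $\K\langle x,u\rangle$.
\end{proof}

The next lemma is independent of the control problem. It says that a definite quadratic form in the plane can be a sum of two functions, each affine along one of two transversal families of lines, only if both families consist of parallel lines.

\begin{lem}\label{lem:web}
Let $D,D'$ be commuting $\R$-linear derivations of $\K$ with kernels $K_1,K_2$, and let $K_0=K_1\cap K_2$. Let $\xi\in\K^2$ be such that $D\xi$ and $D'\xi$ are independent and parallel to vectors over $K_1$ and $K_2$, respectively. Suppose that
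\[
G(\xi)=\Lambda_1(\xi)+\Lambda_2(\xi)\,,
\]
where $G$ is a real positive definite quadratic form and $\Lambda_i$ is an affine function with coefficients in $K_i$. Then $D\xi$ and $D'\xi$ are parallel to vectors over $K_0$.
\end{lem}
\begin{proof}
After a real linear change of coordinates, $\xi=(X,Y)$ with $DX\neq0$ and $D'X\neq0$. The slopes $t_1=DY/DX\in K_1$ and $t_2=D'Y/D'X\in K_2$ are distinct, and $c_i=Y-t_iX$ lies in $K_i$. We have to show that $t_1,t_2\in K_0$. The hypothesis can be written as
\begin{equation}\label{eq:web1}
G(X,Y)=(f_1X+h_1)+(f_2X+h_2)
\end{equation}
with $f_i,h_i\in K_i$. Put $\Delta=t_1-t_2$ and $c=c_2-c_1$, so that $X=c/\Delta$. Substituting $Y=t_2X+c_2$ gives
\begin{equation}\label{eq:web2}
gc^2=(f_1+k)\,c\,\Delta+(h_1+l)\,\Delta^2
\end{equation}
with $g=G(1,t_2)>0$ and $k,l\in K_2$.

\emph{Case 1: exactly one slope lies in $K_0$.} By symmetry, let it be $t_2$. Then $\Delta$ is transcendental over $K_2$, and $Dc_2=\Delta\,DX\neq0$. The derivation $(Dc_2)^{-1}D$, denoted by a dot, maps $K_2$ into itself and annihilates $K_1$. Applying it two and three times to \eqref{eq:web2} yields
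\[
2g/\Delta=\ddot kc+2\dot k+\ddot l\Delta\,,\qquad
0=\dddot kc+3\ddot k+\dddot l\Delta\,.
\]
By the first equation, $\ddot k\neq0$, and $c\in K_2(\Delta)$ has a pole at $\Delta=0$. The second equation then forces $\dddot k=0$ and hence $\ddot k=0$, a contradiction.

\emph{Case 2: no slope lies in $K_0$.} Elements of $K_1$ that are linearly independent over $K_0$ have a nonzero Wronskian with respect to $D'$, and so they remain independent over $K_2$. Hence $K_1\otimes_{K_0}K_2$ embeds in $\K$. In particular, $t_1,t_2$ are algebraically independent over $K_0$. The quotient of this ring by $\Delta$ is $K_1\otimes_{K_0(t)}K_2$, where $t$ acts on $K_i$ as $t_i$. In characteristic zero, a tensor product of fields has no nonzero nilpotent elements. So \eqref{eq:web2} implies $c_1\otimes1=1\otimes c_2$ in the quotient, which means that
\[
c_1=W(t_1)\,,\qquad c_2=W(t_2)
\]
for one rational function $W$ over $K_0$. Now $-X$ is a divided difference of $W$, and so $X,Y\in K_0(t_1)\otimes_{K_0}K_0(t_2)$. Applying to \eqref{eq:web1} the tensor product of two $K_0(t_i)$-linear projections $K_i\to K_0(t_i)$, we may assume that $f_i,h_i\in K_0(t_i)$. Thus
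\begin{equation}\label{eq:web3}
G(X,Y)=E_1(t_1)+E_2(t_2)\,,
\end{equation}
where $E_i(t)=f_i(t)X+h_i(t)$.

Since $D\xi$ and $D'\xi$ are independent, $X,Y$ are algebraically independent over $K_0$. Write $W=W_1/W_2$ in lowest terms. The polynomial
\[
\chi(t)=W_1(t)+(tX-Y)W_2(t)
\]
has the roots $t_1,t_2$. It is of degree one in $Y$ with coprime coefficients, so it is irreducible over $K_0(X,Y)$ and its roots are simple. Any two distinct roots determine $X,Y$ by the same formulas as $t_1,t_2$. They are therefore algebraically independent over $K_0$, and \eqref{eq:web3} holds for them as well. If there were a third root $t_3$, then the pairs $(t_1,t_2)$, $(t_3,t_2)$ and $(t_3,t_1)$ would give
\[
G(X,t_1X+c_1)=E_1(t_1)+E_2(t_1)\,.
\]
This is a nontrivial quadratic equation for $X$ over $K_1$, which contradicts $DX\neq0$.

Consequently, $\chi$ has degree two. Up to an affine function, $W$ is then $at^2$ or $a/(t-b)$, with $a,b\in K_0$ and $a\neq0$. Put $P_i=t_i$ in the first case and $P_i=1/(t_i-b)$ in the second. Up to an additive vector over $K_0$, we obtain
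\[
\xi=-a(P_1+P_2,\,P_1P_2)
\]
or
\[
\xi=a(P_1P_2,\,P_1+P_2+bP_1P_2)\,,
\]
respectively. In both cases, $\xi$ is affine in each $P_i$, and the coefficient $\xi_{12}$ of $P_1P_2$ is nonzero. Applying $\partial_{P_1}^2\partial_{P_2}^2$ to \eqref{eq:web3} gives $4G(\xi_{12})=0$, which is impossible in an ordered field.
\end{proof}

We can now prove the central rigidity statement.

\begin{lem}\label{lem:const}
The vector $e$ in \eqref{eq:e} is constant, i.e., $e\in\R^2$.
\end{lem}
\begin{proof}
Suppose that a component $\theta$ of $e$ is not constant. Since $|e|=1$, both components lie in $\K\langle\theta\rangle$. We write $h^-=\delta^{-1}(h)$, $D=D_1$ and $D'=\partial/\partial y^1_{[r_1-1]}$, so that $D'h^-=(D_1^+h)^-$. With
\begin{gather*}
\bar\xi=A^{-1}\tilde\xi\,,\qquad\lambda=A^{-1}Be\,,\qquad\mu=B(e^\perp)^-\,,\\
\alpha=u^\top e\,,\qquad\beta=(u^\top e^\perp)^-\,,
\end{gather*}
the equations \eqref{eq:half} and \eqref{eq:second} give
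\begin{equation}\label{eq:two}
\begin{aligned}
\xi&=\bar\xi-\alpha\lambda=A\bar\xi^-+\beta\mu\,,\\
w&=\tilde w-\alpha^2=\tilde w^-+\beta^2-1\,.
\end{aligned}
\end{equation}
By Lemma~\ref{lem:ends}, $D$ annihilates $\bar\xi,\tilde w,\lambda$, and $D'$ annihilates $\bar\xi^-,\tilde w^-,\mu$. Therefore,
\begin{equation}\label{eq:Dx}
Dx=-(\lambda,2\alpha)\,D\alpha\,,\qquad D'x=(\mu,2\beta)\,D'\beta\,,
\end{equation}
where $D\alpha\neq0$ and $D'\beta\neq0$.

\emph{Step 1: both $D$ and $D'$ annihilate $\theta$ and $\theta^-$.} If $\lambda\parallel\mu$, then $e$ and $e^-$ would determine each other up to sign. They would depend on the same finite nonempty set of variables $y^j_{[k]}$, but no such set is shift-invariant. So the matrix $C=(\lambda,\mu)$ is invertible. The equation
\[
w_{[1]}=w+|B^{-1}(\xi_{[1]}-A\xi)|^2-1
\]
shows that $|B^{-1}A\xi|^2+w$ is affine in $\xi$ with coefficients in $\ker D$. Its backward-shift shows that $|B^{-1}\xi|^2-w$ is affine in $\xi$ with coefficients in $\ker D'$. Applying Lemma~\ref{lem:web} to the sum proves the claim.

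\emph{Step 2: $dx$, $d\theta$ and $d\theta^-$ are independent.} We have
\[
\theta\in\mathcal F:=\K\langle x,u\rangle\,,\qquad
\theta^-\in\mathcal P:=\K\langle x,u^-\rangle\,.
\]
So it suffices to show that neither element lies in $\K\langle x\rangle$. If $\vartheta\in\{\theta,\theta^-\}$ does, then Step~1 and \eqref{eq:Dx} give
\[
(\partial_\xi\vartheta)\lambda+2\alpha\,\partial_w\vartheta=0\,,\quad
(\partial_\xi\vartheta)\mu+2\beta\,\partial_w\vartheta=0\,.
\]
For $\vartheta=\theta$, the entries of $\lambda$ lie in $\K\langle x\rangle$ but $\alpha$ does not. For $\vartheta=\theta^-$, the same holds for $\mu$ and $\beta$. In both cases $\partial_w\vartheta=0$. Then $(\partial_\xi\vartheta)C=0$ and $\vartheta$ is constant, a contradiction.

In particular, $\theta$ is transcendental over $\mathcal P$, and $\theta^-$ over $\mathcal F$. Since the unit circle is an irreducible curve, we obtain:
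\begin{enumerate}
\item[$(*)$] A polynomial equation for $e$ over $\mathcal P$, or for $(e^\perp)^-$ over $\mathcal F$, holds for all unit vectors in $\K^2$.
\end{enumerate}

\emph{Step 3: a relation among $\bar\xi,\tilde w,\theta$.} With $v=(\alpha,\beta)^\top$, the equations \eqref{eq:two} imply
\begin{equation}\label{eq:next}
\bar\xi=A\bar\xi^-+Cv\,,\qquad\tilde w=\tilde w^-+|v|^2-1\,.
\end{equation}
Since $DC=D'C=0$, the proof of Lemma~\ref{lem:orth} gives $DD'v=0$ and $(Dv)^\top D'v=0$. Hence, for some $\sigma$ with $D\sigma=D'\sigma=0$,
\begin{equation}\label{eq:sigma}
Dv=(1,-\sigma)^\top D\alpha\,,\qquad D'v=(\sigma,1)^\top D'\beta\,.
\end{equation}
The four forms $d\bar\xi^1,d\bar\xi^2,d\tilde w,d\theta$ lie in the five-dimensional span of $dx$ and $du$. They vanish on $D$ and $D_1^+$, which are independent on this span by \eqref{eq:e}. So the four forms are linearly dependent. We exclude the two ways in which this can happen.

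\emph{Step 4: the case that $d\bar\xi^1,d\bar\xi^2,d\theta$ are dependent.} There is a nonzero row $\eta$ over $\mathcal F$ with $\eta\,d\bar\xi\in\K\,d\theta$. Evaluating this relation on $D'$, and its backward-shift on $D$, gives $\eta C\,D'v=0$ and $\eta^-A^{-1}C\,Dv=0$. By \eqref{eq:sigma}, we can rescale $\eta$ and $\eta^-A^{-1}$ to rows $a$ over $\mathcal F$ and $b$ over $\mathcal P$ with
\[
a\lambda=1\,,\qquad b\mu=1\,,\qquad a\mu+b\lambda=0\,.
\]
In the coordinates $(x,u,u^-)$, differentiate the last equation with respect to a component of $u^-$ on which $\theta^-$ depends. This gives $a\dot\mu+\dot b\lambda=0$. The vectors $\mu$ and $\dot\mu$ are independent, because their preimages under $B$ are nonzero and orthogonal. Hence $a=\lambda^\top M$, where
\[
M=-(b^\top,\dot b^\top)\,(\mu,\dot\mu)^{-1}
\]
has entries in $\mathcal P$. By $(*)$, the equation $\lambda^\top M\lambda=1$ implies that the quadratic form of $M$ is positive definite. But $\mu^\top M\mu=-b\mu=-1$.

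\emph{Step 5: the case that $d\bar\xi^1,d\bar\xi^2,d\theta$ are independent.} Now $\tilde w\in\K\langle\bar\xi,\theta\rangle$. Let $H$ and $H_3$ be the quadratic and the cubic form given by $\frac12\partial_{\bar\xi}^2\tilde w$ and $\partial_{\bar\xi}^3\tilde w$. Their coefficients lie in $\mathcal F$. The derivation $\partial=(D'\beta)^{-1}D'$ satisfies
\[
\partial v=(\sigma,1)^\top,\quad\partial\bar\xi=\tau:=\sigma\lambda+\mu\,,\quad\partial\tau=0\,.
\]
Applying it two and three times to the second equation of \eqref{eq:next} yields
\begin{equation}\label{eq:H}
H(\tau)=1+\sigma^2=|C^{-1}\tau|^2\,,\qquad H_3(\tau)=0\,.
\end{equation}
We write $[\cdot,\cdot]$ for the determinant of two vectors and claim that
\begin{equation}\label{eq:claim}
H(\hat\tau)\neq|C^{-1}\hat\tau|^2\quad\text{if }\hat\tau\in\mathcal F^2,\ [\lambda,\hat\tau]\neq0\,.
\end{equation}
Indeed, by Cramer's rule, equality would mean
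\[
H(\hat\tau)[\lambda,\mu]^2=[\hat\tau,\mu]^2+[\lambda,\hat\tau]^2\,.
\]
By $(*)$, this remains true when $\mu$ is replaced by $\lambda/|B^{-1}\lambda|$, and then it forces $[\lambda,\hat\tau]=0$.

If $H_3\neq0$, then the direction of $\tau$ is algebraic over $\mathcal F$, so a nonzero multiple of $\tau$ lies in $\mathcal F^2$. Since $[\lambda,\tau]\neq0$, this contradicts \eqref{eq:H} and \eqref{eq:claim}. Therefore $H_3=0$. It follows that $\tilde w=S(\bar\xi)$ for a polynomial $S$ of degree at most two over $\K\langle\theta\rangle$, with quadratic part $H$. Put $\K_\theta=\K\langle\theta,\theta^-\rangle$. By \eqref{eq:claim}, the first equation of \eqref{eq:H} is a nontrivial polynomial equation for $\sigma$ over $\K_\theta$. Thus $\sigma\in\K_\theta$.

Consider the polynomials
\begin{align*}
\Phi(Z,V)&=|V|^2-1+S^-(Z)-S(AZ+CV)\,,\\
\ell(Z,V)&=\sigma\,\partial_{V^1}\Phi+\partial_{V^2}\Phi
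\end{align*}
in four indeterminates over $\K_\theta$. By \eqref{eq:next}, $\Phi$ vanishes at $(\bar\xi^-,v)$. Since $\partial$ annihilates $\K_\theta$ and $\bar\xi^-$, also $\ell$ vanishes there. The polynomial $\ell$ has degree one, since its part linear in $Z$ takes the value $-2H(\tau)\neq0$ at $Z=A^{-1}\tau$. By \eqref{eq:two}, the three components of $x$ are polynomials in $(\bar\xi^-,v)$ over $\K_\theta$, and by Step~2 they are algebraically independent over $\K_\theta$. Hence $(\bar\xi^-,v)$ is a generic point of the hyperplane $\ell=0$, and $\ell$ divides $\Phi$. Comparing the quadratic parts gives
\[
|V|^2+H^-(Z)=H(AZ+CV)+\ell_1\ell_2
\]
with linear forms $\ell_1,\ell_2$. Since $\delta$ preserves the ordering, $H$ and $H^-$ have the same positive index of inertia $\iota$. The left-hand side has positive index $\iota+2$, and the right-hand side at most $\iota+1$. This contradiction completes the proof.
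\end{proof}

\begin{prop}\label{prop:red}
Let $A,B\in\R^{2\times2}$ be invertible, and let $\Sigma(A,B)$ have a formal flat output of type $(q,L,R)$. Then $q,L,r_1,r_2\geq1$, and there is a real orthogonal projector $\Pi$ of rank one such that $\Sigma(A,\tilde B)$ has a formal flat output of type $(q-1,L-1,R-1)$.
\end{prop}
\begin{proof}
We normalize $y$ as above and have already seen that $r_j\geq1$. By Lemma~\ref{lem:const}, $\Pi=ee^\top$ defines a half-step.

If $q=0$, then Lemma~\ref{lem:ends}(i) applies to $y^1$ and gives $1=D_1y^1=(\partial_uy^1)D_1u=0$. If $L=0$, then each $y^i$ has a shift $h^i$ that is a series in $x$. From $D_jh^i=0$ for $j\neq i$, we get
\[
(\partial_\xi h^i)A^{-1}Be+2(u^\top e)\,\partial_wh^i=0\,.
\]
Since $e$ is constant, both terms vanish. Then $dh^1$ and $dh^2$ are dependent, which is impossible. Hence $q,L\geq1$.

We verify Definition~\ref{def:formal} for $\tilde y=y_{[1]}$. Property (a) is clear. Property (b) holds because $\tilde x$ depends only on $y,\dots,y_{[R]}$ and is annihilated by all $D_j$ and $D_j^+$. In case (i) of Lemma~\ref{lem:ends}, $h$ is a series in $x_{[1]},\Pi'u,u_{[1]},\dots$, and hence in $\tilde x,\tilde u,\tilde u_{[1]},\dots$. Applied to $y_{[q]}=\tilde y_{[q-1]}$, this gives (c). In case (ii), $h$ is a series in $x,\Pi u,u_{[-1]},\dots$, and hence in $\tilde x,\tilde u_{[-1]},\tilde u_{[-2]},\dots$. Finally, let $h=y^i_{[k]}$ be a series in $x,u,\dots,u_{[L-1]}$. Case (i) applies to $h$ and case (ii) to $h_{[1-L]}$. Together, they show that $h$ is a series in $\tilde x,\tilde u,\dots,\tilde u_{[L-2]}$, which is (d).
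\end{proof}

As a first consequence, the assumption on the multiplicities in Theorem~\ref{thm:create} cannot be dropped.

\begin{cor}\label{cor:iff}
Let $A,B\in\R^{2\times2}$ be invertible, with the eigenvalues of $A$ in the open unit disc. Then $\Sigma(A,B)$ is flat around an equilibrium if and only if $A$ is not a multiple of the identity.
\end{cor}
\begin{proof}
Sufficiency is Theorem~\ref{thm:create}. If $A=aI$, then $\tilde B=B(\Pi+a\Pi')$ is again invertible. For a flat system, Proposition~\ref{prop:red} could then be applied indefinitely, which is absurd.
\end{proof}

\subsection{Sharp Bounds}

By Proposition~\ref{prop:red}, the size of a flat output is at least the number of half-steps needed to make $B$ singular. If $A$ has the eigenvalue one, this number can be computed in closed form.

\begin{thm}\label{thm:sharp}
Let $A=\diag(1,\rho)$ with $0<\rho<1$, and let $B\in\R^{2\times2}$ be invertible. Let $\psi\in(0,\pi/2]$ be the angle between the lines spanned by the rows of $B$, and put
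\[
\gamma=\arctan\frac{1-\rho}{2\sqrt\rho}\,,\qquad N=\left\lceil\frac\psi\gamma\right\rceil\,.
\]
Around every equilibrium, $\Sigma(A,B)$ is flat, and every flat output according to Definition~\ref{def:flat} satisfies
\begin{equation}\label{eq:bounds}
\begin{gathered}
q_1\geq N\,,\qquad L\geq N\,,\\
\#R\geq2N+3\,,\qquad\max(r_1,r_2)\geq N+2\,.
\end{gathered}
\end{equation}
There is a flat output that attains all four bounds.
\end{thm}
\begin{proof}
By \eqref{eq:Bt}, a half-step with $\Pi=ee^\top$ keeps the first row $b_1$ of $B$ and replaces the second row $b_2$ by $b_2(\Pi+\rho\Pi')$. The line through $e^\perp$ is fixed by this map. A line with slope $t$ in the basis $e,e^\perp$ is mapped to the line with slope $\rho t$, so it is turned by the angle
\[
\arctan t-\arctan\rho t=\arctan\frac{(1-\rho)t}{1+\rho t^2}\,.
\]
As $e$ varies, this angle ranges exactly over $[-\gamma,\gamma]$.

After $k\leq N-1$ half-steps, the angle between the rows is thus at least $\psi-k\gamma>0$, and the input matrix is still invertible. So Proposition~\ref{prop:red} can be applied $N$ times to the Taylor series of any flat output. The result has type $(q_1-N,L-N,R-N)$, which gives the first two bounds. Its three independent state variables depend on only $\#R-2N$ variables, which gives the third. The fourth follows from the third.

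Conversely, choose $N$ half-steps each of which turns the second row by $\psi/N$ towards the first. The final system, with state $(\hat\xi,\hat w)$, has the rows $b_1$ and $\kappa b_1$ with $\kappa\neq0$. At an equilibrium we have $b_1u_0=0$, so Lemma~\ref{lem:end} applies with $c=u_0$. Explicitly, $(\kappa\hat\xi^1-\hat\xi^2,\hat w)$ is a linearizing output with multi-index $(2,1)$. By Lemma~\ref{lem:half},
\[
y=\delta^{-N}(\kappa\hat\xi^1-\hat\xi^2,\,\hat w)
\]
is a flat output of $\Sigma(A,B)$ with $q_1\leq N$, $L\leq N$ and $R\leq(N+2,N+1)$.
\end{proof}

By \cite[Thm.~3]{DKS}, a flat system can be linearized by a dynamic feedback with state $z$ and $m$ new inputs, such that the closed loop is submersive and its trajectories correspond one-to-one to those of the system. As in \cite{DKS}, the correspondence is understood to be smooth, time-invariant and dependent on finitely many shifts.

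\begin{cor}\label{cor:fb}
For the systems of Theorem~\ref{thm:sharp}, the least dimension of such a feedback around an equilibrium is $\dim(z)=2N$.
\end{cor}
\begin{proof}
The construction in \cite{DKS} has dimension $\#R-n$, which equals $2N$ for the flat output above. Conversely, consider the linearizing output of any such closed loop. By the correspondence of trajectories, it is a function of finitely many shifts of $x$ and $u$. It is therefore a flat output with $\#R\leq3+\dim(z)$, and \eqref{eq:bounds} applies.
\end{proof}

\begin{example}\label{ex:main}
For the plant \eqref{eq:main}, we have $\rho=e^{-T_s}$ and $B=\diag(T_s,1-\rho)$. Thus $\psi=\pi/2$ and
\[
\gamma=\arctan\sinh\frac{T_s}2=\int_0^{T_s/2}\frac{dt}{\cosh t}<\frac{T_s}2\,.
\]
This proves \eqref{eq:NT}, and it shows that $NT_s\to\pi$ as $T_s\to0$. Since $N\geq2$, there is no sampling time with a flat output that depends only on $x$ and $u$.

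For $T_s=\ln6$, two half-steps suffice. With $e\parallel(2,1)$ and then $e\parallel(3,-1)$, the second row of $B$ changes as
\[
(0,\tfrac56)\ \mapsto\ (\tfrac5{18},\tfrac5{18})\ \mapsto\ (\tfrac5{27},0)\,.
\]
For $T_s=0.01$, in contrast, $315$ backward-shifts and a feedback of dimension $630$ are necessary and sufficient. The implicit Euler-discretization has $\rho=1/(1+T_s)$ and a diagonal matrix $B$, so it leads to the same limit $NT_s\to\pi$.
\end{example}

Many backward-shifts may be needed even if the plant is flat and sampling preserves its flatness.

\begin{example}
For $\varepsilon>0$, consider
\[
\begin{aligned}
\dot x^1&=u^1\\
\dot x^2&=x^1-x^2+\varepsilon u^1+u^2\\
\dot x^3&=(x^1+u^2)^2-1\,.
\end{aligned}
\]
Around every equilibrium, $y=(x^2-\varepsilon x^1,x^3)$ is a flat output. Indeed, $\dot y^2$ determines $x^1+u^2$, then $\dot y^1$ determines $x^2$, and $y^1$ determines $x^1$. With $w=x^3/T_s$ and the new inputs
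\[
\bar u^1=T_su^1/\sqrt{12}\,,\qquad\bar u^2=x^1+u^2+T_su^1/2\,,
\]
the exact discretization is $\Sigma(A,B)$, where $A=\diag(1,\rho)$, $\rho=e^{-T_s}$,
\[
B=\begin{bmatrix}\sqrt{12}&0\\ \sqrt{12}\,(1-\rho)(\varepsilon+c)/T_s\ &1-\rho\end{bmatrix}
\]
and $c=\frac{T_s}2\coth\frac{T_s}2-1>0$. By Theorem~\ref{thm:sharp}, it is flat for all $T_s>0$. Since $c=O(T_s^2)$, we get $\psi/\gamma\to1/(\sqrt3\,\varepsilon)$ as $T_s\to0$. Given an integer $N_0\geq1$, choose $\varepsilon$ such that this limit is $N_0-\frac12$. Then the least number of backward-shifts is exactly $N_0$ for all sufficiently small sampling times, although the plant has a flat output that depends only on its state.
\end{example}

\section{Conclusion}

With backward-shifts, exact discretization can turn a non-flat plant into a flat system. For generic asymptotically stable linear plants with at least two independent inputs and an energy state, this happens at every non-pathological sampling time. For a family with three states and two inputs, we have found the exact minimal size of a flat output and of the associated linearizing feedback. For the plant \eqref{eq:main}, the required memory tends to $\pi$ time units as the sampling time tends to zero. The lower bounds concern time-invariant flat outputs around an equilibrium, and feedbacks with a one-to-one correspondence of trajectories. We do not know whether a growth of order $1/T_s$ is necessary for all plants of Corollary~\ref{cor:create}, or whether a time-invariant feedback without this correspondence can be smaller.

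\end{document}
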